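# Differentially Private Vertical Federated Linear Algebra with the Accuracy of a Trusted Curator

Claude

*Autonomous unpublished manuscript*

**Abstract**

In vertical federated learning, the columns of an $m\times d$ matrix are divided among servers whose messages must be differentially private. The algorithms of Cohen-Addad, Kacham, Mirrokni and Zhong for low rank approximation and regression in this model lose a factor $1+\alpha$ on top of their additive error. We ask whether this loss is forced by the partition, and show that it is not.

In two rounds, any number of servers can release the exact Gram matrix of a matrix within spectral distance $O(\sqrt{d\log(1/\delta)}/\varepsilon)$ of their data, or $O(d/\varepsilon)$ under pure privacy. We assume nothing about the data. This gives purely additive guarantees for both problems, independent of $m$. Under concentrated privacy, a trusted curator can improve them by at most a constant factor.

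The second round is necessary. Under concentrated privacy and for large $m$, the best spectral distance achievable in one round is larger by a factor $\Theta(\sqrt{\log m})$.

## 1 Introduction

In vertical federated learning (VFL), $v$ servers know different attributes of the same $m$ users. Server $j$ holds $A^{(j)}\in\mathbb R^{m\times d^{(j)}}$, and a coordinator wants to analyze $A=[A^{(1)}\cdots A^{(v)}]\in\mathbb R^{m\times d}$. The entire transcript must be differentially private (DP).

Cohen-Addad, Kacham, Mirrokni and Zhong [7] solve linear algebra problems in this model by adding noise to a shared random sketch. Let $\sigma\asymp\sqrt{\log(1/\delta)}/\varepsilon$, and let $A_k$ be the best rank-$k$ approximation of $A$. They find an orthonormal $V\in\mathbb R^{d\times k}$ with
$$\|A-AVV^\top\|_F\le(1+\alpha)\|A-A_k\|_F+O\big(\sigma\sqrt{(k/\alpha^2+\log m)\,d}\big).$$
Even with the best $\alpha$, the excess in this bound grows with $\|A-A_k\|_F$, typically as $m^{1/4}$. Their regression bound has the same form.

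Such growth may look unavoidable, since two servers cannot privately estimate one inner product with error $o(\sqrt m)$ [15]. We ask: *for these problems, how much accuracy do the servers really lose against a curator who holds all of $A$?* With two rounds, they lose only a constant factor. With one round, the loss can grow with $m$.

### 1.1 Definitions

We use the neighbor relation of [7], which follows [12]. Two inputs are neighbors if they differ in one row of one server, by a vector of Euclidean norm at most 1. The rows themselves are unbounded. We write $\|\cdot\|$ for the Euclidean and spectral norms, and assume $\sigma\ge1$ and $\varepsilon\le1$.

**Definition 1.1 (Privacy).** A protocol is *$\sigma$-private* if its transcript satisfies $\frac1{2\sigma^2}$-zero-concentrated DP [3] for every value of the public coins. That is, on neighboring inputs the Rényi divergence of each order $a>1$ is at most $a/(2\sigma^2)$.

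Every $\varepsilon$-DP protocol is $(1/\varepsilon)$-private. For a suitable $\sigma=O(\sqrt{\log(1/\delta)}/\varepsilon)$, every $\sigma$-private protocol is $(\varepsilon,\delta)$-DP in the sense of [7]. In a *round*, all servers send a message simultaneously. A *curator* sees $A$, and only its output must be private.

**Definition 1.2 (Surrogate).** A matrix $B\in\mathbb R^{d\times d}$ is an *$\eta$-surrogate* for $A$ if $B^\top B=\hat A^\top\hat A$ for some $\hat A\in\mathbb R^{(m+d)\times d}$ with $\big\|\hat A-\binom A0\big\|\le\eta$.

Thus $B$ has exactly the singular values and right singular vectors of a small perturbation of $A$. Adding noise to every entry of $A$ gives $\eta=O(\sigma\sqrt{m+d})$.

### 1.2 Our Results

Our algorithms succeed with probability $0.99$. Our lower bounds hold against success probability $0.9$. All hidden constants are absolute, and in particular independent of $v$.

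**Surrogates.** Our main result removes the dependence on $m$.

**Theorem 1.3 (Theorems B.4 and B.6).** *There is a two-round $\sigma$-private protocol that outputs an $O(\sigma\sqrt d)$-surrogate, and a two-round $\varepsilon$-DP protocol that outputs an $O(d/\varepsilon)$-surrogate.*

**Low rank approximation and regression.** Both problems reduce to post-processing a surrogate.

**Theorem 1.4 (Consequence of Theorem C.1).** *Two-round $\sigma$-private protocols achieve*
$$\|A-AVV^\top\|_F\le\|A-A_k\|_F+O(\sigma\sqrt{kd})$$
*for all $k$ simultaneously, and*
$$\|A\tilde x-b\|\le\min_x\Big(\|Ax-b\|+O(\sigma\sqrt d)\sqrt{1+\|x\|^2}\Big).$$
*The same bounds hold under $\varepsilon$-DP with $\sigma$ replaced by $\sqrt d/\varepsilon$.*

This improves the accuracy in Theorems 1.7 and 1.8 of [7] for every $\alpha$, and extends both results to pure DP.

Our communication is linear in $m$, whereas that of [7] is independent of $m$. Surrogates require this even without privacy: an $O(1)$-surrogate for two binary columns solves Gap-Hamming, which needs $\Omega(m)$ bits [5].

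**Lower bounds.** A curator cannot do better, and one round is not enough.

**Theorem 1.5 (Simplified version of Theorem E.1).** *A $\sigma$-private curator needs error $\Omega(\sigma\sqrt d)$ for surrogates and for regression, and $\Omega(\sigma\sqrt{kd})$ for rank $k\le\min(m,d/20)$. For constant $v$, our pure DP bounds for surrogates and low rank approximation are also optimal.*

**Theorem 1.6 (Simplified version of Theorems D.1 and E.2).** *Let $m\ge\mathrm{poly}(\sigma d)$. For one-round $\sigma$-private protocols, the optimal surrogate error is $\Theta(\sigma\sqrt{d\log m})$. For $k=2d/3$, the optimal additive error of rank-$k$ approximation is $\Theta(\sigma\sqrt{kd\log m})$. The lower bounds use two and three servers respectively, and allow arbitrary messages.*

### 1.3 Our Techniques

**A sketch made from the data.** Suppose the servers first publish $\tilde A=A+N$. Each can then compute its columns of $\tilde A^\top A=A^\top A+N^\top A$. Only the projection of $N$ onto the column space of $A$ appears here, and that projection has norm $O(\sigma\sqrt d)$. Correlating one's own data with another party's noisy data is a known device [1, 6]. The difficulty is that the sensitivity of $\tilde A^\top A$ is the largest row norm of $\tilde A$, which is unbounded.

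We therefore use the sketch of [7] to find a preconditioner $D$ with $D^2\approx A^\top A+\sigma^2dI$. Every row $a_i$ then satisfies $\|D^{-1}a_i\|\le1$. We project each noisy row onto the ellipsoid $\|D^{-1}c\|\le2$ in the *Euclidean* metric, and use the results as a second sketching matrix.

The projection may move a number of rows that is linear in $m$. Our key lemma shows that the bias it causes in row $i$ is $O(\sigma\|D^{-1}a_i\|)$. The squared biases therefore sum to $O(\sigma^2d)$, whatever $m$ is.

**One round.** A sketch with $s$ rows is most accurate for singular values near $\sigma\sqrt s$. Without interaction, the servers divide their budget among $\log m$ such scales. To show that this is inherent, we let two servers disagree on about a $p$ fraction of the rows. We charge the Fisher information at scale $p$ to the decrease of one bounded function of $p$, so some scale receives only a $1/\log m$ share. The charging argument is a variant of the pinning lemma [16, 17].

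## A Preliminaries

Let $a_i$ be the $i$-th row of $A$, viewed as a column vector, and let $\Sigma=A^\top A$. We write $\|\cdot\|_*$ for the nuclear norm. Every server holds a column, so $v\le d$. A *sign sketch* with $s$ rows is a public $s\times m$ matrix of independent uniform $\pm1/\sqrt s$ entries. A variable $X$ is $\tau$-subgaussian if $\mathbf Ee^{tX}\le e^{t^2\tau^2/2}$ for all $t$.

**Fact A.1 ([3]).**

1. Suppose the columns of $G$ have norm at most 1, and $Z$ has independent $N(0,\tau^2)$ entries. Then releasing $GA+Z$ is $\tau$-private.
2. An adaptive composition of $r$ releases, each $\sqrt r\sigma$-private, is $\sigma$-private.
3. Under $\sigma$-privacy, inputs that are $r$ neighbor steps apart give KL divergence at most $r^2/(2\sigma^2)$. Neighbors give $\chi^2$-divergence at most $\chi:=e^{1/\sigma^2}-1\le2/\sigma^2$.

Each server can compute its own columns of $GA+Z$.

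**Fact A.2 ([19]).** *Each of the following holds with probability at least $0.999$.*

1. Let $M$ be a random $O(d)\times d$ matrix such that $x^\top My$ is $\tau$-subgaussian for all unit $x,y$. Then $\|M\|=O(\tau\sqrt d)$.
2. The same holds if each $x^\top My$ is a sum of independent centered terms whose subexponential norms $\gamma_r$ satisfy $\sum_r\gamma_r^2\le\tau^2$ and $\max_r\gamma_r\le\tau/\sqrt d$.
3. A sign sketch $G$ with $s=C_0d$ rows, for a large constant $C_0$, satisfies $\frac12\|Az\|\le\|GAz\|\le2\|Az\|$ for all $z$.
4. If $N\in\mathbb R^{m\times d}$ has independent $N(0,\tau^2)$ entries, then $\|N^\top N-m\tau^2I\|=O(\tau^2(\sqrt{md}+d))$.

Parts 1 and 2 follow from a net argument with the subgaussian and Bernstein tail bounds. We also use Gaussian concentration: a centered 1-Lipschitz function of a Gaussian vector with covariance $\preceq\tau^2I$ is $\tau$-subgaussian.

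## B Surrogates in Two Rounds

> **Algorithm 1: Two-Round Surrogate**
>
> **Parameters:** a noise level $\tau$, and $\lambda=C_1\tau\sqrt d$ for a large constant $C_1$. The matrices $Z,N,Z'$ have independent $N(0,\tau^2)$ entries. $G$ is a sign sketch with $s=C_0d$ rows.
>
> **Round 1:** Each server sends its columns of $Y=GA+Z$ and of $\tilde A=A+N$.
>
> **At the coordinator:** Set $D=(8Y^\top Y+8\lambda^2I)^{1/2}$ and $\mathcal K=\{c:\|D^{-1}c\|\le2\}$. Let $c_i$ be the Euclidean projection of row $i$ of $\tilde A$ onto $\mathcal K$. Broadcast the $d\times m$ matrix $G'$ with columns $\frac12D^{-1}c_i$.
>
> **Round 2:** Each server sends its columns of $Y'=G'A+Z'$.
>
> **At the coordinator:** Set $H=DY'+Y'^\top D$. Return $B=(H+80\lambda^2I)^{1/2}$, or $0$ if this is undefined.

We always have $D\succeq\lambda I$. With probability $0.998$, Fact A.2(3) holds and $\|Z\|\le\lambda$. In that case $\|Az\|\le2\|Yz\|+2\lambda\|z\|$ and $\|Yz\|\le2\|Az\|+\lambda\|z\|$, so
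$$\Sigma\preceq D^2\preceq64(\Sigma+\lambda^2I).\tag{1}$$
Put $u_i=D^{-1}a_i$. By (1),
$$\sum_iu_iu_i^\top\preceq I,\qquad\|u_i\|\le1,\qquad\sum_i\|u_i\|^2\le d.\tag{2}$$

The first lemma identifies the kind of error that we can afford.

**Lemma B.1.** *Suppose (1) holds and $H=\Sigma+DE+E^\top D$ with $\|E\|\le\lambda$. Then $(H+80\lambda^2I)^{1/2}$ is a $15\lambda$-surrogate for $A$.*

*Proof.* Let $M=\binom A{\lambda I}$ and $K=M(M^\top M)^{-1}D$. Then $D=M^\top K$, and $\|K\|\le8$ by (1). Write $KE=\binom{F_1}{F_2}$. Then $DE=A^\top F_1+\lambda F_2$ and $\|F_1\|,\|F_2\|\le8\lambda$. Hence
$$H=(A+F_1)^\top(A+F_1)+S,\qquad S=\lambda(F_2+F_2^\top)-F_1^\top F_1,$$
where $\|S\|\le80\lambda^2$. Form $\hat A$ by stacking $A+F_1$ on top of $(S+80\lambda^2I)^{1/2}$. Its Gram matrix is $H+80\lambda^2I$, and its distance from $\binom A0$ is at most $\sqrt{64+160}\,\lambda\le15\lambda$. □

Let $\Pi$ be the Euclidean projection onto $\mathcal K$, and let $\kappa(y)=y-\Pi(y)$. The next lemma says that a shift by $a$ changes $\kappa$ in proportion to $\|D^{-1}a\|$, even when $\|a\|$ is huge.

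**Lemma B.2 (Projection).** *Let $D\succeq\lambda I$ and $\alpha=\|D^{-1}a\|\le1$. For every $\xi\in\mathbb R^d$,*
$$\|\kappa(\xi+a)-\kappa(\xi)\|\le2\alpha\|\xi\|\cdot\mathbb 1[\|\xi\|>\lambda].$$

*Proof.* If $\|\xi\|\le\lambda$, both points lie in $\mathcal K$. Otherwise let $y=\xi+ta$ for $t\in[0,1]$. The map $t\mapsto\kappa(y)$ is Lipschitz and vanishes on the interval where $y\in\mathcal K$. It suffices to bound its derivative elsewhere.

For $y\notin\mathcal K$, Lagrange multipliers give $\kappa(y)=\nu g$, where $g=Ry$ and $R=(D^2+\nu I)^{-1}$. The multiplier $\nu>0$ is determined by $\|Dg\|=2$, and is smooth in $t$.

Put $h=D^2Rg$ and $q=\langle g,h\rangle>0$. Differentiating gives $\dot g=R(a-\dot\nu g)$ and $g^\top D^2\dot g=0$. Since $I-\nu R=D^2R$, we obtain
$$\dot\nu=\frac{\langle h,a\rangle}q,\qquad\dot\kappa=\nu Ra+\frac{\langle h,a\rangle}q\,h.$$

From $0\preceq D^2R\preceq I$ we get $\|h\|\le\sqrt q$ and $\|Dh\|\le2$. The latter gives $|\langle h,a\rangle|\le2\alpha$. Also $q=(Dg)^\top R(Dg)\le4/\nu$, so
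$$\|\nu Ra\|\le\alpha\|\nu RD\|\le\alpha\sqrt\nu/2\le\alpha/\sqrt q.$$
Therefore $\|\dot\kappa\|\le3\alpha/\sqrt q$. Finally,
$$4=\|Dg\|^2=\langle h,y\rangle\le\sqrt q\,\|\xi\|+2\alpha,$$
so $1/\sqrt q\le\|\xi\|/2$. □

We state the next lemma with unequal variances, because the pure DP protocol needs them.

**Lemma B.3.** *Fix $D\succeq\lambda I$ satisfying (1). Let $\xi_1,\dots,\xi_m$ be independent centered Gaussian vectors with covariances $\preceq\tau_i^2I$, where*
$$\sum_{i:\tau_i>\tau}\tau_i^2\|u_i\|^2\le1000\tau^2.\tag{3}$$
*Let $c_i=\Pi(a_i+\xi_i)$. With probability $0.999$, we have $\|\sum_iu_i(c_i-a_i)^\top\|=O(\tau\sqrt d)$. The hidden constant does not depend on $C_1$.*

*Proof.* We first bound the fluctuation. Since $\Pi$ is 1-Lipschitz, $\langle c_i-\mathbf Ec_i,y\rangle$ is $\tau_i$-subgaussian for unit $y$. For unit $x$, (2) and (3) give $\sum_i\tau_i^2\langle x,u_i\rangle^2\le1001\tau^2$. Fact A.2(1) then gives $\|\sum_iu_i(c_i-\mathbf Ec_i)^\top\|=O(\tau\sqrt d)$.

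Now consider the bias $\beta_i=\mathbf Ec_i-a_i=-\mathbf E\kappa(a_i+\xi_i)$. The map $\kappa$ is odd, so $\mathbf E\kappa(\xi_i)=0$. By Lemma B.2,
$$\|\beta_i\|\le2\|u_i\|\,\mathbf E\big[\|\xi_i\|\,\mathbb 1[\|\xi_i\|>\lambda]\big]\le2\|u_i\|\,\tau_i\sqrt{d\,\Pr[\|\xi_i\|>\lambda]}.$$
If $\tau_i\le\tau$ and $C_1$ is large, the probability is at most $e^{-d}$, so $\|\beta_i\|\le2\tau\|u_i\|$. For the other rows we bound the probability by 1 and use (3). Thus $\sum_i\|\beta_i\|^2\le4004\,\tau^2d$. By (2), $\|\sum_iu_i\beta_i^\top\|\le(\sum_i\|\beta_i\|^2)^{1/2}$, which finishes the proof. □

**Theorem B.4.** *With $\tau=\sqrt3\sigma$, Algorithm 1 is $\sigma$-private and returns an $O(\sigma\sqrt d)$-surrogate with probability $0.99$. Server $j$ sends $O((m+d)d^{(j)})$ numbers.*

*Proof.* Whatever happens in Round 1, the columns of $G$, $I$ and $G'$ have norm at most 1. Privacy follows from Fact A.1. The communication bound is the total size of the three messages.

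For accuracy, we have $DG'A=\frac12\sum_ic_ia_i^\top$ and $a_i=Du_i$. Hence
$$H=\Sigma+DE+E^\top D,\qquad E=\tfrac12\sum_iu_i(c_i-a_i)^\top+Z'.$$
Condition on a $D$ satisfying (1). The matrix $N$ is independent of $D$, so Lemma B.3 applies with all $\tau_i=\tau$. Together with Fact A.2(1) for $Z'$, it gives $\|E\|=O(\tau\sqrt d)$. This is at most $\lambda$ when $C_1$ is large. Apply Lemma B.1. □

### B.1 Pure Differential Privacy

We use the $K$-norm mechanism [13] for the nuclear norm, which d'Orsi and Novikov [8] applied to covariance release. We include a proof of the tail bound that we need.

**Lemma B.5.** *Let $\Xi\in\mathbb R^{s\times s}$ have density proportional to $e^{-\|\Xi\|_*}$. For a large constant $K$, $\Pr[\|\Xi\|>Ks]\le e^{-10s}$.*

*Proof.* By the Jacobian of the singular value decomposition, the unordered singular values have density proportional to $e^{-\sum_at_a}\prod_{a<b}|t_a^2-t_b^2|$. Given $t_2,\dots,t_s$, the density of $t_1$ is proportional to $\varphi(t)=e^{-t}\prod_{b\ge2}|t^2-t_b^2|$.

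The average of $\ln|t-t_b|$ over $[s,2s]$ is at least $\ln(s/2e)$, and $t+t_b\ge s$ there. Jensen's inequality gives $\int_s^{2s}\varphi\ge s^{2s-1}(2e^3)^{-s}$. When $t$ is the largest singular value, $\varphi(t)\le e^{-t}t^{2s-2}$. A union bound over the index of the largest value gives
$$\Pr[\|\Xi\|>Ks]\le s(2e^3)^s\int_K^\infty(u^2e^{-u})^s\,du\le e^{-10s}.\qquad\square$$

**Theorem B.6.** *There is a two-round $\varepsilon$-DP protocol that returns an $O(d/\varepsilon)$-surrogate with probability $0.99$.*

*Proof.* Let $\varepsilon'=\varepsilon/3$ and $\tau=C\sqrt d/\varepsilon'$ for a large constant $C$. Run Algorithm 1 with the following noise.

- For each of $Z$ and $Z'$, every server draws a fresh $\Xi$ as in Lemma B.5. It uses the top-left block of $\Xi/\varepsilon'$ of the required size.
- For each row of $N$, every server draws a vector in $\mathbb R^d$ with density proportional to $e^{-\varepsilon'\|\cdot\|}$. It uses the first $d^{(j)}$ coordinates.

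Passing to a neighbor changes $GA$ and $G'A$ by matrices of nuclear norm at most 1. It changes one row of $A$ by a vector of norm at most 1. So each of the three releases is $\varepsilon'$-DP.

For accuracy, condition on the event that all $2v$ copies of $\Xi$ have norm at most $Ks$. It has probability at least $0.999$. The copies remain independent and invariant under left rotations. So $x^\top\Xi y$ is $O(\sqrt s\,\|x\|\|y\|)$-subgaussian, by concentration on the sphere. Summing over servers, $x^\top Zy$ and $x^\top Z'y$ are $\tau$-subgaussian for unit $x,y$. This is all that we used about $Z$ and $Z'$.

Each noise vector for $N$ has the law of $\sqrt w\,g/\varepsilon'$, where $w\sim\chi^2_{d+1}$ and $g\sim N(0,I_d)$ are independent. This is the standard Gaussian mixture form of that density. Let $\tau_i^2$ be the largest value of $w/\varepsilon'^2$ among the servers in row $i$. The chi-square tail and $v\le d$ give
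$$\mathbf E\big[\tau_i^2\,\mathbb 1[\tau_i>\tau]\big]\le de^{-d}/\varepsilon'^2\le\tau^2/d.$$
By (2) and Markov's inequality, (3) holds with probability $0.999$. Conditioned on all the $w$'s, Lemma B.3 applies. We conclude as in Theorem B.4. □

## C Low Rank Approximation and Regression

**Theorem C.1.**

1. *Let $B$ be an $\eta$-surrogate for $A$, and let $V$ hold its top $k$ right singular vectors. Then*
$$\|A-AVV^\top\|_F\le\|A-A_k\|_F+2\sqrt k\,\eta,\qquad\|A-AVV^\top\|\le\|A-A_k\|+2\eta.$$
2. *Let $B$ be an $\eta$-surrogate for $[A\ b]$, and write $z_x=(x,-1)$. If $\tilde x$ minimizes $\|Bz_x\|+\eta\|z_x\|$, then $\|A\tilde x-b\|\le\|Ax-b\|+2\eta\|z_x\|$ for every $x$.*

*Proof.* Definition 1.2 gives $\big|\|BM\|_F-\|AM\|_F\big|\le\eta\|M\|_F$ for every matrix $M$.

Let $P=VV^\top$, and let $P^*$ be the optimal rank-$k$ projector for $A$. Let $W$ project onto the sum of their ranges. Then $W-P$ and $W-P^*$ are projectors of rank at most $k$. Since $P$ is optimal for $B$, we have $\|B(W-P)\|_F\le\|B(W-P^*)\|_F$. Therefore
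$$\|A(W-P)\|_F\le\|A(W-P^*)\|_F+2\sqrt k\,\eta.$$
The Frobenius bound follows on applying the increasing 1-Lipschitz map $t\mapsto(t^2+\|A(I-W)\|_F^2)^{1/2}$.

For the spectral bound, $\|A(I-P)\|\le\|B-B_k\|+\eta\le\|A-A_k\|+2\eta$ by Weyl's inequality.

Part 2 uses the robust least squares objective of [10]. We have
$$\|A\tilde x-b\|\le\|Bz_{\tilde x}\|+\eta\|z_{\tilde x}\|\le\|Bz_x\|+\eta\|z_x\|\le\|Ax-b\|+2\eta\|z_x\|.\qquad\square$$

## D Surrogates in One Round

**Theorem D.1.** *There is a one-round $\sigma$-private protocol that returns an $O(\sigma\sqrt{d\log(2+m/d)})$-surrogate with probability $0.99$.*

*Proof.* Set
$$L=\max(1,\lceil\log_4(m/d)\rceil),\quad\tau=\sigma\sqrt{L+2},\quad s_h=4^hd,\quad t_h=\tau\sqrt{s_h}.$$
The servers send $Y$ and $\tilde A$ as in Algorithm 1. For $0\le h<L$ they also send $Y_h=G_hA+Z_h$. Here $G_h$ is a fresh sign sketch with $s_h$ rows, and $Z_h$ has independent $N(0,\tau^2)$ entries. Privacy follows from Fact A.1.

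The coordinator computes $D$, and we condition on (1). Let $P_h$ be the spectral projector of $D$ for $[t_h,2t_h)$ when $h<L$, and let $P_L$ be the one for $[t_L,\infty)$. They sum to $I$ because $\lambda\ge t_0$. Define
$$W_h=Y_h^\top Y_h-s_h\tau^2I\ \ (h<L),\qquad W_L=\tilde A^\top\tilde A-m\tau^2I,\qquad H=\sum_{h,h'}P_hW_{\min(h,h')}P_{h'}.$$
Let $P_h^+=\frac12P_h+\sum_{h'>h}P_{h'}$. Then $H=\Sigma+DE+E^\top D$, where $E=E_1+E_2$ and
$$E_1=\sum_{h<L}D^{-1}P_h^+(W_h-\Sigma)P_h,\qquad E_2=P_LD^{-1}\Big(A^\top N+\tfrac12(N^\top N-m\tau^2I)\Big)P_L.$$

We have $\|AD^{-1}\|\le1$ and $t_L\ge\tau\sqrt{\max(m,d)}$. So Fact A.2(1) and (4) give $\|E_2\|=O(\tau\sqrt d)$.

For $E_1$, fix unit $x,y$. The inner product of a row of $Y_h$ with a vector $w$ is subgaussian with parameter $(\|Dw\|+t_h\|w\|)/\sqrt{s_h}$. This is at most $2/\sqrt{s_h}$ for $w=P_h^+D^{-1}x$, and at most $3\tau\|P_hy\|$ for $w=P_hy$.

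Thus level $h$ contributes $s_h$ independent centered terms to $x^\top E_1y$, each of subexponential norm $O(\tau\|P_hy\|/\sqrt{s_h})$. Since $\sum_h\|P_hy\|^2\le1$ and $s_h\ge d$, Fact A.2(2) gives $\|E_1\|=O(\tau\sqrt d)$. Apply Lemma B.1. □

## E Lower Bounds

### E.1 Trusted Curators

The first bounds follow from standard reconstruction and packing arguments, as in [12, 13].

**Theorem E.1.** *A $\sigma$-private curator needs:*

1. *additive error $\Omega(\sigma\sqrt{kd})$ for rank-$k$ approximation, if $k\le\min(m,d/20)$;*
2. *$\eta=\Omega(\sigma\sqrt d)$ for surrogates;*
3. *error $\Omega(\sigma\sqrt d)$ for regression with $m\ge d$, even if $Ax=b$ for some unit $x$.*

*If some server has $n$ columns, an $\varepsilon$-DP curator needs $\eta=\Omega(n/\varepsilon)$, and additive error $\Omega(n\sqrt k/\varepsilon)$ for $k\le\min(m,n/20)$.*

*Proof.* Fill the first $k$ rows with independent uniform $\pm t$ entries, where $2t=\lfloor\sigma\rfloor$, and leave the other rows zero. Then $A=A_k$. By Fact A.1(3) and Pinsker's inequality, no entry can be guessed from the output and the other entries with probability above $3/4$.

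Given $P=VV^\top$, guess that $A_{il}$ has the sign of $\sum_{l'\ne l}A_{il'}P_{l'l}$. If the guess is wrong and $P_{ll}\le1/2$, then $|(A-AP)_{il}|\ge t/2$. At most $d/10$ indices have $P_{ll}>1/2$. So if $\|A-AP\|_F\le t\sqrt{kd}/10$, at least $86\%$ of the guesses are right. Since $0.9\cdot0.86>3/4$, part 1 follows.

For $d\ge20$, part 2 follows from part 1 and Theorem C.1 with $k=1$. For $d<20$, compare the zero matrix with a matrix whose only nonzero entry is $\lfloor\sigma\rfloor$.

For part 3, take $A=t\sqrt d\,I$ and a uniform $b\in\{\pm t\}^d$, padded with zeros. Guess that $b_l$ has the sign of $\tilde x_l$. An error of at most $t\sqrt d/10$ makes $99\%$ of the guesses right, again a contradiction.

For pure DP, fill a $k\times n$ block of the given server with uniform $\pm r/\sqrt n$ entries, for an integer $r$. Every such input is within $kr$ steps of $0$. For each fixed $P$, the Hanson–Wright inequality [19] gives $\Pr_A[\|AP\|_F^2\ge\frac34kr^2]\le2e^{-ckn}$. So the curator achieves error $r\sqrt k/2$ with probability at most $2e^{\varepsilon kr-ckn}$.

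When $n$ exceeds a constant, take $r=\lfloor cn/(2\varepsilon)\rfloor$, and use Theorem C.1 for surrogates. For smaller $n$, use parts 1 and 2 with $\sigma=1/\varepsilon$. □

### E.2 One-Round Protocols

**Theorem E.2.** *Let every server hold $n$ columns, and let $m\ge C(\sigma n)^{11}$ for a large constant $C$. Every one-round $\sigma$-private protocol has:*

1. *additive error $\Omega(\sigma n\sqrt{\log m})$ for rank-$2n$ approximation, when $v=3$;*
2. *surrogate error $\Omega(\sigma\sqrt{n\log m})$, when $v=2$.*

We first study a single server, with the public coins fixed. It holds $X/(2\sqrt n)$, where the rows $x_1,\dots,x_m$ of $X$ lie in $\{\pm1\}^n$. Replacing any row gives a neighbor.

Let $f(x)$ be the probability of message $T$ on input $x$, with $T$ suppressed in the notation. For continuous messages, read densities and integrals. By privacy, all inputs give the same support.

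For $S\subseteq[m]$, a subscript $S$ means averaging over uniform rows in $S$. Let $x^{i\to u}$ be $x$ with row $i$ replaced by $u$, where $u$ is uniform in $\{\pm1\}^n$. Define
$$\nabla_if(x)=\mathbf E_u[u\,f(x^{i\to u})],\qquad\ell_i^S=\frac{(\nabla_if)_S}{f_S},\qquad M_{ij}(S,x)=\sum_Tf_S\,\langle\ell_i^S,\ell_j^S\rangle.$$
Let $\Phi(p)=\mathbf E\sum_{i,j\in[m]}M_{ij}^2$, where $x$ is uniform and $S$ contains each row independently with probability $p$.

**Lemma E.3 (One budget for all scales).** $\int_0^1\Phi(p)\,dp\le2nm\chi(1+\chi)=O(nm/\sigma^2)$.

*Proof.* Let $x$ be uniform and $T\sim f(x)$. Then $\ell_i^S$ is the conditional expectation of $\ell_i^\emptyset$ given $T$ and the rows outside $S$. Put $\phi_i(S)=\mathbf E\|\ell_i^S\|^2$. Bessel's inequality gives $\|\ell_i^\emptyset\|^2\le\mathbf E_u(f(x^{i\to u})/f(x)-1)^2$, so $\phi_i(\emptyset)\le\chi$.

Fix $i,j,S$, allowing $i=j$. Write $S^-=S\setminus\{j\}$, $S^+=S\cup\{j\}$ and $x'=x^{j\to u}$. By orthogonality of martingale increments,
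$$\delta_{ij}(S):=\phi_i(S^-)-\phi_i(S^+)=\mathbf E\|\ell_i^{S^-}-\ell_i^{S^+}\|^2.$$
We claim that
$$\mathbf E_xM_{ij}^2\le2n(1+\chi)\,\delta_{ij}(S).\tag{4}$$

We have $(\nabla_jf)_S(x)=\mathbf E_u[u\,f_{S^-}(x')]$. Also $\sum_T\nabla_if=0$, so $\sum_Tf_{S^-}(x')\,\ell_i^{S^-}(x')=0$. With $\Delta=\ell_i^S(x)-\ell_i^{S^-}(x')$, these give
$$M_{ij}=\mathbf E_u\Big\langle u,\sum_Tf_{S^-}(x')\Delta\Big\rangle,\qquad M_{ij}^2\le n\,\mathbf E_u\Big\|\sum_Tf_{S^-}(x')\Delta\Big\|^2.$$

If $j\in S$, then $\ell_i^S(x)=\ell_i^{S^+}(x')$, and (4) follows from Jensen's inequality.

If $j\notin S$, then $S^-=S$. Put $\bar f=f_{S^+}(x)$. By Cauchy–Schwarz,
$$\Big\|\sum_Tf_S(x')\Delta\Big\|^2\le\Big(\sum_T\frac{f_S(x')\bar f}{f_S(x)}\Big)\Big(\sum_T\frac{f_S(x)f_S(x')}{\bar f}\|\Delta\|^2\Big).$$
By joint convexity, both $f_S(x')$ and $\bar f$ have $\chi^2$-divergence at most $\chi$ from $f_S(x)$. So the first factor is at most $1+\chi$, again by Cauchy–Schwarz.

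Now average the second factor over $x$ and $u$. The weights make $x_j$ and $u$ two independent draws from the posterior of row $j$, given $T$ and the rows outside $S^+$. The average is therefore $2\delta_{ij}(S)$. This proves (4).

Finally, the Margulis–Russo formula gives $\sum_j\mathbf E_S\delta_{ij}(S)=-\frac d{dp}\mathbf E_S\phi_i(S)$. Its integral over $[0,1]$ is at most $\phi_i(\emptyset)\le\chi$. Sum over $i$. □

We now define the hard inputs. Let $p\le1/4$, and let $\Theta$ be an $n\times n$ matrix with entries at most $1/(2n^2)$ in absolute value. Draw the pairs $(x_i,y_i)$ independently, as follows.

- With probability $1-2p$, $x_i=y_i$ is uniform in $\{\pm1\}^n$.
- With probability $2p$, the pair has density $1+x_i^\top\Theta y_i$ relative to two independent uniform vectors.

In this subsection, $X$ and $Y$ are the matrices with these rows. Servers 1 and 2 hold $X/(2\sqrt n)$ and $Y/(2\sqrt n)$. Let $\Lambda\in\mathbb R^{n\times n}$ be the gradient in $\Theta$ of the log-likelihood of their messages $T,T'$, given the public coins.

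**Lemma E.4 (A poorly measured scale).** *There is a $p\in[m^{-1/2},1/4]$ such that, with $r=pm$, every admissible $\Theta$ satisfies*
$$\mathbf E\|\Lambda\|_F^2\le J:=\frac{C_2\,nr}{\sigma^2\ln m},$$
*where $C_2$ is an absolute constant.*

*Proof.* Fix the coins, and let primes denote the quantities of server 2. Since $1+x^\top\Theta y\ge\frac12$, the law of a pair is a mixture of two parts. One part, of weight $p$, consists of independent uniform vectors. The other has uniform marginals.

Let $S$ be the set of rows drawn from the first part. Let $\omega$ consist of $S$ and the pairs outside $S$. Given $\omega$, the messages are independent, with laws $f_S(x)$ and $f'_S(y)$.

Differentiating one row at a time, the gradient of the likelihood is
$$2p\sum_i\mathbf E\big[\nabla_if(x)\,\nabla_if'(y)^\top\big]=2p\,\mathbf E_\omega\Big[f_Sf'_S\sum_i\ell_i^S(\ell_i'^S)^\top\Big].$$
Thus $\Lambda=2p\,\mathbf E[\sum_i\ell_i^S(\ell_i'^S)^\top\mid T,T']$. By Jensen's inequality and conditional independence,
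$$\mathbf E\|\Lambda\|_F^2\le4p^2\,\mathbf E_\omega\sum_{i,j}M_{ij}M'_{ij}\le2p^2\big(\Phi(p)+\Phi'(p)\big).$$
The last bound does not depend on $\Theta$, because both marginals are uniform given $S$.

Average over the coins. Lemma E.3 and $\int_{m^{-1/2}}^{1/4}dp/p=\Omega(\ln m)$ give a $p$ with $p(\Phi+\Phi')(p)=O(nm/(\sigma^2\ln m))$. □

*Proof of Theorem E.2.* Fix $p$, $r$ and $J$ from Lemma E.4, and set
$$\gamma=\frac n{50\sqrt J}\asymp\sigma\sqrt{\frac{n\ln m}r}.$$
Since $r\ge\sqrt m$, the assumption on $m$ gives $\gamma\le1/(2n^2)$. Let $\Theta$ be symmetric, with independent uniform $[-\gamma,\gamma]$ entries on and above the diagonal.

Append $n$ rows that are zero at servers 1 and 2, which affects only the constants. Server 3 holds $\sqrt{r/(2n)}\,I_n$ in these rows and zeros elsewhere. We let it reveal its input.

Suppose the protocol has additive error $\zeta=c\sigma n\sqrt{\ln m}$ for a small constant $c$. Then $\zeta\le\sqrt r$.

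*Step 1: a good answer correlates with $\Theta$.* Rotate the first two blocks of columns into their normalized sum and difference. In this basis,
$$\Gamma:=\frac{2n}rA^\top A=\mathrm{diag}(\Gamma_{11},\,I-\Theta,\,I)+F,\qquad\Gamma_{11}=\frac{(X+Y)^\top(X+Y)}{4r}.$$
Here $F$ has mean zero and is supported on the blocks $(1,2)$, $(2,1)$ and $(2,2)$. Only rows with $x_i\ne y_i$ contribute to these blocks, so each entry has variance at most $2/r$.

The block $\Gamma_{11}$ has mean $(1/p-1)I+\Theta$, and its entries have variance at most $1/(p^2m)$. Hence, for each $\Theta$, with probability at least $0.8$ the protocol succeeds, $\Gamma_{11}\succeq I$, and $\|F\|_F\le11n/\sqrt r$.

Work on this event. The rank-$n$ projector $Q=I-VV^\top$ satisfies
$$\langle\Gamma,Q\rangle\ge n-\langle\Theta,Q_{22}\rangle-\sqrt n\|F\|_F.$$
Let $Q^*$ project onto the positive eigenspace of $\Theta$ in block 2, completed to rank $n$ inside block 3. Writing $\Theta_+$ for the positive part of $\Theta$, we have
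$$\langle\Gamma,Q^*\rangle\le n-\operatorname{tr}\Theta_++\sqrt n\|F\|_F.$$

Discarding block 3 shows that $\|A-A_{2n}\|_F^2\le r/2$. So squaring the error guarantee gives $\langle\Gamma,Q\rangle\le\langle\Gamma,Q^*\rangle+5n\zeta/\sqrt r$. With $\Psi=Q_{22}-\frac12I$, the three inequalities yield
$$\langle\Theta,\Psi\rangle\ge\tfrac12\|\Theta\|_*-\beta,\qquad\beta=\frac{22n^{3/2}+5n\zeta}{\sqrt r}.$$
Outside the event we still have $\langle\Theta,\Psi\rangle\ge-\frac12\|\Theta\|_*$, because $\|\Psi\|\le\frac12$.

Now $\mathbf E\operatorname{tr}\Theta^2=n^2\gamma^2/3$ and $\mathbf E\operatorname{tr}\Theta^4\le2n^3\gamma^4$. Hölder's inequality gives $\mathbf E\|\Theta\|_*\ge n^{3/2}\gamma/\sqrt{54}$. Therefore
$$\mathbf E\langle\Theta,\Psi\rangle\ge0.3\,\mathbf E\|\Theta\|_*-\beta\ge0.04\,n^{3/2}\gamma-\beta.\tag{5}$$

*Step 2: no answer correlates well.* For $\theta$ uniform on $[-\gamma,\gamma]$, integration by parts gives $\mathbf E[\theta h(\theta)]=\frac12\mathbf E[(\gamma^2-\theta^2)h'(\theta)]$. Apply this to each $\theta=\Theta_{ab}$, with $h=\mathbf E[\Psi_{ab}\mid\Theta]$.

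The score of this parameter is at most $|\Lambda_{ab}|+|\Lambda_{ba}|$ in absolute value. Since $\|\Psi\|_F\le\sqrt n/2$, we get
$$\mathbf E\langle\Theta,\Psi\rangle\le\gamma^2\,\mathbf E\big[\|\Psi\|_F\|\Lambda\|_F\big]\le\tfrac12\gamma^2\sqrt{nJ}=0.01\,n^{3/2}\gamma.\tag{6}$$

Combining (5) and (6) gives
$$22\sqrt n+5\zeta\ge0.03\,\gamma\sqrt{nr}=\Omega(\sigma n\sqrt{\ln m}).$$
This is false when $c$ is small and $m$ is large, which proves part 1.

For part 2, take an $\eta$-surrogate for the data of servers 1 and 2. Its direct sum with $\sqrt{r/(2n)}\,I_n$ is an $\eta$-surrogate for $A$. Theorem C.1 then gives additive error $2\sqrt{2n}\,\eta$. The argument above did not use the privacy of server 3, so $\eta=\Omega(\sigma\sqrt{n\ln m})$. □

These lower bounds concern concentrated and pure DP. We do not determine the optimal dependence on $\delta$ under $(\varepsilon,\delta)$-DP. We also leave open the one-round rate for regression, and the pure DP rate when every server holds $o(d)$ columns.

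## F Other Related Work

Private sketches for linear algebra were studied in [2, 12, 18], and in a distributed model with trusted linear computation in [4]. The low rank guarantees of [4, 18], like those of [7], contain a factor $1+\alpha$. Private preconditioning comes from Gaussian covariance estimation [14].

If all rows are promised to have norm at most 1, a curator can perturb $A^\top A$ directly [9]. This beats VFL protocols by the lower bound of [15]. Our comparison with a curator is for the model of [7], which makes no such promise. There is no conflict with [15], since constant error in a norm of order $\sqrt m$ means error of order $\sqrt m$ in its square.

Recent work studies VFL under distributional assumptions: correlation estimation [6], non-interactive covariance estimation [20], and regression with well-conditioned subgaussian covariates [1]. These papers estimate population parameters at a known scale, and [1] finds a dimension-dependent benefit of interaction. Fisher information arguments for transcripts appear in [1, 6], and [11] proves related bounds under communication constraints. Our guarantees hold for every input matrix, and our separation between one and two rounds comes from not knowing the scale of its singular values.
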